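\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\MI}{\mathrm I}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cgr}{c_{\mathrm{gr}}}
\newcommand{\con}{c_{\mathrm{on}}}
\newcommand{\coff}{c_{\mathrm{off}}}
\allowdisplaybreaks

\title{Every Online Contention Resolution Scheme Can Be Made Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

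\begin{document}
\maketitle

\begin{abstract}
An Online Contention Resolution Scheme (OCRS) rounds a fractional solution while the elements arrive one by one. \emph{Greedy} OCRSs commit to a family of acceptable sets in advance. They withstand an almighty adversary and can be combined across constraints. Livanos showed that they are strictly weaker than general OCRSs: for a single item, their optimal selectability is $1/\ee$ rather than $1/2$.

We bound this gap for every downward-closed constraint. If an instance has a $c$-selectable OCRS for each arrival order known in advance, then it has an $\Omega(c/(\kappa\log(2/c)))$-selectable greedy OCRS. Here $\kappa$ is at most the size of the largest minimal infeasible set, and also at most polylogarithmic in the rank. When minimal infeasible sets have bounded size, constant selectability against the weakest adversary therefore implies constant selectability against the strongest. For these constraints the bound is optimal, and the worst gap on $n$ elements is $\Theta(\log n)$. We also make every \emph{offline} scheme greedy with polylogarithmic loss. When minimal infeasible sets have bounded size, this loss is $O(\log^3 n)$, which is optimal up to a factor $O((\log\log n)^2)$.
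\end{abstract}

\section{Introduction}

Many algorithms for stochastic online selection have two steps. The first solves a relaxation and obtains a vector $x$. In the second, each element $e$ is independently \emph{active} with probability $x_e$, and the algorithm must keep a feasible set of active elements. It aims to keep each element, when active, with probability at least $c$. This second step is contention resolution. It underlies many prophet inequalities, probing algorithms and posted-price mechanisms.

The best value of $c$ depends on what the algorithm knows. It may see all active elements at once, or see them in an order announced in advance. It may also face an \emph{almighty} adversary, who chooses the order after seeing the active set and the algorithm's coins. These models have mostly been studied one constraint at a time. In this paper we compare them on arbitrary constraints, and show that they always agree up to polylogarithmic factors.

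\subsection{Greedy Online Contention Resolution Schemes}

Offline Contention Resolution Schemes (CRSs) are due to Chekuri, Vondr\'ak and Zenklusen \cite{cvz}, and OCRSs to Feldman, Svensson and Zenklusen \cite{fsz}. The schemes of \cite{fsz} are greedy. They draw a downward-closed family of feasible sets before any arrival, and accept an active element whenever the accepted set stays in that family.

Greediness has several benefits. The guarantee holds against an almighty adversary, schemes for two constraints combine into a scheme for their intersection, and each scheme gives a monotone CRS \cite{fsz}. Applications to delegation also rely on the greedy form \cite{bdp}. The definition of a general OCRS provides none of these properties.

Livanos \cite{livanos} proved that these benefits have a cost. The best greedy OCRS for a single item is $1/\ee$-selectable, whereas a general OCRS achieves $1/2$ \cite{alaei}. This raises the question of how large the cost can be. Can a constraint have a good OCRS and no useful greedy one?

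\subsection{Our contributions}

An \emph{instance} is a downward-closed family $\cF$ on $n$ elements together with a vector $x$ of activation probabilities. Let $\coff$, $\con$ and $\cgr$ be the best guarantees on this instance of a CRS, of an OCRS that is told the order in advance, and of a greedy OCRS. Then $1/n\le\cgr\le\con\le\coff$.

A \emph{circuit} is a minimal infeasible set. Let $r$ be the largest size of a feasible set, and let $s$ be the largest size of a circuit, with $s=2$ if there is none. Thus $s\le r+1$. The case $s=2$ is that of independent sets in a \emph{conflict graph}, and includes matchings in hypergraphs of any rank. Put
\[
\kappa=\min\{s,\ \log(2r)\log s\}.
\]

We have three main contributions:
\begin{itemize}
\item We turn any OCRS into a greedy OCRS (Theorem~\ref{thm:on}).
\item We show that the loss is optimal for circuits of bounded size (Theorem~\ref{thm:on-tight}).
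\item We do the same for offline schemes, with a nearly matching example (Theorems~\ref{thm:off} and~\ref{thm:off-tight}).
\end{itemize}
All hidden constants are absolute. The first theorem is proved in Section~\ref{sec:on}.

\begin{theorem}\label{thm:on}
Every instance satisfies
\[
\cgr=\Omega\left(\frac{\con}{\kappa\,\log(2/\con)}\right).
\]
\end{theorem}

For bounded $s$, this bound depends on neither $n$ nor $r$. Since greedy schemes combine, arbitrary OCRSs can now be combined too.

\begin{corollary}\label{cor:combine}
Suppose that $(\cF_1,x)$ and $(\cF_2,x)$ have circuits of size at most $s$, and that both have $\con\ge c$. Then $(\cF_1\cap\cF_2,x)$ has a greedy OCRS with selectability $\Omega\bigl(c^2/(s\log(2/c))^2\bigr)$.
\end{corollary}

In Section~\ref{sec:tight} we show that the logarithm in Theorem~\ref{thm:on} is necessary.

\begin{theorem}\label{thm:on-tight}
There are conflict graphs on arbitrarily many elements $n$, with $x$ in the convex hull of the feasible sets, such that $\con/\cgr=\Omega(\log n)=\Omega(\log(2/\con))$.
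\end{theorem}

Finally, no online algorithm is needed as a starting point. The next two theorems are proved in Section~\ref{sec:off}.

\begin{theorem}\label{thm:off}
Every instance satisfies
\[
\cgr=\Omega\left(\frac{\coff}{\kappa\,\log(2r)\,\log^2(2/\coff)}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:off-tight}
There are conflict graphs on arbitrarily many elements $n$, with $x$ in the convex hull of the feasible sets, such that $\coff/\cgr=\Omega(\log^3n/(\log\log n)^2)$.
\end{theorem}

The worst gaps on $n$ elements are thus as follows, where $\widetilde\Theta$ hides powers of $\log\log n$.
\begin{center}
\begin{tabular}{l|cc}
 & circuits of bounded size & all downward-closed constraints\\ \hline
$\con/\cgr$ & $\Theta(\log n)$ & $O(\log^3 n)$\\
$\coff/\cgr$ & $\widetilde\Theta(\log^3 n)$ & $O(\log^5 n)$
\end{tabular}
\end{center}
Both examples apply to every scheme that faces an almighty adversary, greedy or not (Proposition~\ref{prop:almighty}). Our results concern the existence of schemes, and we make no claim about running time. We leave open whether $\kappa$ can be replaced by a constant.

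\subsection{Related work}

Greedy OCRSs with constant selectability are known for matroids, matchings and knapsacks \cite{fsz}. Lee and Singla \cite{ls} obtained optimal non-greedy schemes for matroids through duality, which we also use. Besides \cite{livanos}, Dinev and Weinberg \cite{dw} separated the almighty adversary from a fixed order, in the lower-order term for uniform matroids. Abdi et al.\ \cite{abhm} recently proved a $1/2$ matroid prophet inequality against the almighty adversary. That guarantee concerns total value rather than each element.

For general downward-closed constraints, Rubinstein \cite{rub} gave an $O(\log n\log r)$ prophet inequality using an adaptive algorithm, and this is nearly optimal \cite{rs,zhang}. We group weights as he does. Aminian, Niazadeh and Nuti \cite{ann} showed that the worst-case selectability of an OCRS for such constraints is $\Theta(1/\sqrt n)$. Their schemes keep a random state hidden from the adversary. We know of no earlier reduction from general schemes to greedy ones.

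Lemma~\ref{lem:greedy} belongs to the method of hypergraph containers \cite{bms,st}. Its proof combines the set queries of Campos and Samotij \cite{cs} with the minimal fragments of Park and Pham \cite{pp}. The container lemma of \cite{cs} loses a factor of order $s^2$. Two recent preprints \cite{cpp,csc} address this dependence, the first explicitly through Park--Pham fragments. We give a self-contained proof for non-uniform probabilities and do not claim that $\kappa$ is the best available dependence. The factor $\kappa$ enters only through Lemma~\ref{lem:greedy}, so any improvement there carries over to Theorems~\ref{thm:on} and~\ref{thm:off}.

Lemma~\ref{lem:online} is an entropy comparison between a process and its decoupled tangent sequence; see \cite{dg} for that notion. The example for Theorem~\ref{thm:off-tight} uses a tree of nested conflicts, as in hard instances for online interval scheduling \cite{iw}.

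\subsection{Roadmap}

Section~\ref{sec:prelim} gives definitions and elementary tools. Section~\ref{sec:on} makes an OCRS greedy, and Section~\ref{sec:tight} shows that the loss is tight. Section~\ref{sec:off} treats offline schemes. Proofs not given in these sections are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Let $\cN$ be the ground set. As usual, we discard elements that are never active and assume that singletons are feasible. Thus $x\in(0,1]^{\cN}$. The active set $R$ contains each $e$ independently with probability $x_e$. For a nonnegative vector $z$ and a set $A$, write
\[
z(A)=\sum_{e\in A}z_e,\qquad |z|=z(\cN),\qquad z^A=\prod_{e\in A}z_e.
\]
We write $\log$ for the binary logarithm. Entropies use natural logarithms.

\begin{definition}[CRS and OCRS]
A CRS is a randomized map from $R$ to a feasible subset of $R$. Its guarantee is $c$ if it keeps each $e$ with probability at least $cx_e$, and $\coff$ is the best guarantee. An OCRS learns whether the elements are active one at a time and decides on each irrevocably. We let $\con$ be the largest $c$ such that, for every fixed order, some OCRS for that order has guarantee $c$.
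\end{definition}

A \emph{subfamily} always means a nonempty downward-closed subset of $\cF$.

\begin{definition}[Greedy OCRS \cite{fsz}]
An element $e$ is \emph{free} for a subfamily $\cG$ if $Y\cup\{e\}\in\cG$ for all $Y\subseteq R$ with $Y\in\cG$. A greedy OCRS is a random subfamily, drawn independently of $R$. It is $c$-selectable if each element is free with probability at least $c$, and $\cgr$ is the largest such $c$.
\end{definition}

Whether $e$ is free does not depend on whether $e$ is active. An active free element is accepted by the greedy rule in every order. Conversely, greedy schemes are optimal against an almighty adversary.

\begin{proposition}\label{prop:almighty}
If an online algorithm accepts each $e$ with probability at least $cx_e$ against every almighty adversary, then $\cgr\ge c$.
\end{proposition}

For weights $w\ge0$, let $\val_w(\cG)=\sum_e w_ex_e\Pr[e\text{ is free for }\cG]$. We write $\val(\cG)$ when all weights are $1$. There are finitely many subfamilies, so the minimax theorem gives
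\begin{equation}\label{eq:minimax}
\cgr=\min_{w\ge0,\ w\cdot x=1}\ \max_{\cG}\ \val_w(\cG).
\end{equation}

\begin{lemma}\label{lem:single}
If $0<t\le1$ and $t\,x(B)\le1/2$, then some greedy OCRS makes each element of $B$ free with probability at least $t/2$.
\end{lemma}
\begin{proof}
Mark each element of $B$ independently with probability $t$, and allow only $\emptyset$ and the marked singletons. An element is free if it is marked and no other marked element is active. This has probability at least $t(1-t\,x(B))$.
\end{proof}

This lets us restrict the range of the weights in \eqref{eq:minimax}.

\begin{lemma}\label{lem:weights}
Let $0<c\le\coff$, $w\ge 0$ and $w\cdot x=1$. Then $c|x|\le r$. Moreover, either some subfamily has $\val_w\ge c/12$, or the set $B=\{e: c/(3r)\le w_e<c\}$ satisfies $\sum_{e\in B}w_ex_e\ge1/3$.
\end{lemma}
\begin{proof}
An optimal CRS keeps at least $c|x|$ elements in expectation, so $c|x|\le r$. Hence the elements with $w_e<c/(3r)$ contribute at most $1/3$ to $w\cdot x$. The elements with $w_e\ge c$ have $x$-mass at most $1/c$. If they contribute at least $1/3$, apply Lemma~\ref{lem:single} to them with $t=c/2$.
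\end{proof}

Both reductions pass through the partition function $Z_\cG(z)=\sum_{Y\in\cG}z^Y$. It satisfies
\begin{equation}\label{eq:Z}
1\le Z_\cG(z)\le\ee^{|z|}
\qquad\text{and}\qquad
Z_\cG(2z)\le Z_\cG(z)^2.
\end{equation}
The last inequality holds because each $Y\in\cG$ has $2^{|Y|}$ ordered partitions into two members of $\cG$.

\begin{definition}
A vector $p\ge0$ is \emph{nearly feasible} if $\ln Z_\cF(p)\ge|p|/3$.
\end{definition}

By \eqref{eq:Z}, if $p$ is nearly feasible, then so is $p/2$.

\section{A greedy OCRS from any OCRS}\label{sec:on}

We prove Theorem~\ref{thm:on} in three steps. An online algorithm gives a large nearly feasible vector. Such a vector gives a subfamily of large unweighted value. Finally, we handle weights by replicating elements along a tree.

\begin{lemma}\label{lem:online}
Let $\cN=\{1,\dots,n\}$ and $c>0$. Let $X$ be a random feasible set with indicators $X_t$, such that $\E|X|\ge c|x|$ and $\Pr[X_t=1\mid X_{<t}]\le x_t$ for all $t$. Then there is a nearly feasible $p\le x$ with
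\[
|p|\ge\frac{c|x|}{24\ln(\ee/c)}.
\]
\end{lemma}
\begin{proof}
Put $k=\E|X|$, $\pi_t(X_{<t})=\Pr[X_t=1\mid X_{<t}]$ and $\beta=1/(6\ln(\ee/c))\le1/6$. Let $S_t=X_tB_t$, where the $B_t$ are Bernoulli variables of mean $\beta$, independent of each other and of $X$. The set $S$ is feasible. We will take $p$ to be $\beta\pi$, evaluated along a suitable trajectory.

\emph{Step 1: thinning weakens dependence.} Define the conditional mutual informations
\[
a_t=\MI(X_t;S_{>t}\mid X_{<t}),\qquad b_t=\MI(S_t;S_{>t}\mid X_{<t}).
\]
Since $B_t$ is independent of $(X,S_{>t})$, we have $b_t\le\MI(S_t,B_t;S_{>t}\mid X_{<t})=\beta a_t$. The chain rule gives
\[
H(S_{\ge t}\mid X_{<t})=H(S_t\mid X_{<t})+H(S_{>t}\mid X_{\le t})+a_t-b_t.
\]
Summing over $t$,
\begin{equation}\label{eq:telescope}
H(S)=\sum_tH(S_t\mid X_{<t})+\sum_t(a_t-b_t).
\end{equation}
The binary entropy function $h$ satisfies
\begin{equation}\label{eq:h}
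y\ln(1/y)+y(1-y)\le h(y)\le y\ln(\ee/y).
\end{equation}
Let $\mu_t=\E X_t$. By subadditivity of entropy, \eqref{eq:h}, the bound $\pi_t\le x_t$ and the log-sum inequality,
\[
\sum_t(a_t-b_t)\le\sum_t\bigl(h(\beta\mu_t)-\E h(\beta\pi_t)\bigr)
\le\beta\sum_t\mu_t\ln\frac{\ee x_t}{\mu_t}
\le\beta k\ln\frac{\ee|x|}{k}\le\frac k6.
\]
As $b_t\le\frac{\beta}{1-\beta}(a_t-b_t)$, it follows that $\sum_tb_t\le\beta k/5$.

\emph{Step 2: a second trajectory.} Given $S$, generate $X'_1,\dots,X'_n$ in order. Draw $X'_t$ from the conditional law of $X_t$ given $X_{<t}=X'_{<t}$ and the observed value of $S_{>t}$. This draw ignores $S_t$.

If $(X'_{<t},S_{\ge t})$ has the law of $(X_{<t},S_{\ge t})$, then by construction $(X'_{\le t},S_{>t})$ has the law of $(X_{\le t},S_{>t})$. By induction this holds for every $t$, and in particular $X'$ has the law of $X$. Consequently
\[
H(X')-H(X'\mid S)=\sum_t\bigl(H(X_t\mid X_{<t})-H(X_t\mid X_{<t},S_{>t})\bigr)=\sum_ta_t.
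\]
Together with \eqref{eq:telescope}, this yields
\[
H(S\mid X')=H(S)-\sum_ta_t=\sum_t\E h(\beta\pi_t)-\sum_tb_t.
\]

\emph{Step 3: choosing the vector.} Let $p_t=\beta\pi_t(X'_{<t})$. Then $p\le x$ and $\E|p|=\beta k$. Conditional on $X'$, the set $S$ is supported on $\cF$, so Jensen's inequality gives
\[
\ln Z_\cF(p)\ge\E\left[\ln\frac{p^S}{\Pr[S\mid X']}\ \middle|\ X'\right].
\]
The pair $(X'_{<t},S_t)$ has the law of $(X_{<t},S_t)$, so $\E[S_t\ln p_t]=\E[\beta\pi_t\ln(\beta\pi_t)]$. Taking expectations and using \eqref{eq:h},
\[
\E\ln Z_\cF(p)\ge\sum_t\E\bigl[\beta\pi_t\ln(\beta\pi_t)+h(\beta\pi_t)\bigr]-\sum_tb_t
\ge\beta(1-\beta)k-\frac{\beta k}5\ge\frac{19}{30}\beta k.
\]
Hence some realization of $p$ has $\ln Z_\cF(p)-|p|/3\ge\beta k/4$. It is nearly feasible, and $|p|\ge\ln Z_\cF(p)\ge\beta k/4$.
\end{proof}

The next lemma protects most of the mass of a nearly feasible vector, after scaling, against all arrival orders at once. Its proof is in Appendix~\ref{app:greedy}.

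\begin{lemma}\label{lem:greedy}
Suppose that all circuits have size at most $s$, where $s\ge2$. If $p\le x$ is nearly feasible and $|p|\ge K>0$, then some subfamily $\cG$ has
\[
\val(\cG)=\Omega\left(\frac{K}{\min\{s,\ \log(K+2)\log s\}}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Let $c=\con$, and fix $w\ge0$ with $w\cdot x=1$. By \eqref{eq:minimax} it suffices to find a subfamily with large $\val_w$. We may assume that the set $B$ of Lemma~\ref{lem:weights} carries weight at least $1/3$. Put $u=c/(3r)$. For $e\in B$, let $j(e)\ge0$ be the integer with $u2^{j(e)}\le w_e<u2^{j(e)+1}$.

Take a complete binary tree of depth $\max_e j(e)$. We define an instance $(\cF^*,x^*)$. It has a copy $(e,v)$ for each $e\in B$ and each node $v$ at depth $j(e)$. This copy is active with probability $x_e$, independently of all others. A set of copies is feasible if, along every root--leaf path, the corresponding elements form a member of $\cF$. Every infeasible set contains a copy of a circuit of $\cF$, so the circuits of $\cF^*$ have size at most $s$. Also
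\begin{equation}\label{eq:mass}
\tfrac16\le u|x^*|\le1.
\end{equation}

Order $B$ by nondecreasing $j(e)$, and put the other elements last. Take an OCRS with guarantee $c$ for this order. Run it along every root--leaf path, with the same coins on all paths. Its decision on $(e,v)$ depends only on copies at $v$ and its ancestors, so the runs agree where they overlap. They therefore select a set $X\in\cF^*$, and $\E|X|\ge c|x^*|$.

List the copies in the order of their originals. The activity of a copy is independent of all decisions on earlier copies, so Lemma~\ref{lem:online} applies to $X$. By \eqref{eq:mass}, $K=c|x^*|/(24\ln(\ee/c))$ is at most $r$. Lemma~\ref{lem:greedy} now gives a subfamily $\cG^*$ of $\cF^*$ with $\val(\cG^*)=\Omega(K/\kappa)$.

Choose a uniformly random root--leaf path. Let $\cG$ consist of the members of $\cG^*$ that lie on this path, viewed as subsets of $B$. This is a subfamily of $\cF$. Couple $R\cap B$ with the active copies on the path. If a copy on the path is free for $\cG^*$, then its original is free for $\cG$. The path contains $(e,v)$ with probability $2^{-j(e)}$, so
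\[
\E\val_w(\cG)\ge\sum_{(e,v)}2^{-j(e)}w_ex_e\Pr[(e,v)\text{ is free for }\cG^*]\ge u\val(\cG^*).
\]
By \eqref{eq:mass}, this is $\Omega(c/(\kappa\log(2/c)))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:combine}]
We use the combination rule of \cite{fsz}. Draw the two subfamilies given by Theorem~\ref{thm:on} independently and intersect them. An element that is free for both is free for the intersection. For fixed subfamilies, both events are decreasing in $R$. By Harris's inequality, the selectability is at least the product of the two selectabilities.
\end{proof}

\section{The logarithmic loss is tight}\label{sec:tight}

We now prove Theorem~\ref{thm:on-tight}. Let $d$ be large and $M=2^d$. Equip $\mathbb F_2^{2d}$ with a nondegenerate alternating bilinear form $\langle\cdot,\cdot\rangle$. The elements are the $n_0=M^2-1$ nonzero vectors, and $u,v$ conflict if $\langle u,v\rangle=1$. Call this graph $\Gamma$. Each element is active with probability $\xi\le1/(M+1)$.

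The maximal feasible sets are the sets of nonzero vectors of the \emph{Lagrangians}, that is, of the $d$-dimensional subspaces on which the form vanishes. The linear maps preserving the form act transitively on the elements. A uniformly random Lagrangian therefore contains each element with probability $1/(M+1)$, so $x$ lies in the convex hull of the feasible sets.

\begin{lemma}\label{lem:gadget}
For a set $D$ of elements, let $\deg_D(u)$ be the number of neighbors of $u$ in $D$. Then
\[
\xi\sum_{u\in D}(1-\xi)^{\deg_D(u)}\le4.
\]
Consequently every subfamily has $\val(\cG)\le4$.
\end{lemma}
\begin{proof}
Assume $D\neq\emptyset$. Parseval's identity gives $\sum_{u\in\mathbb F_2^{2d}}\bigl(\sum_{v\in D}(-1)^{\langle u,v\rangle}\bigr)^2=M^2|D|$. If $\deg_D(u)<|D|/4$, the inner sum exceeds $|D|/2$. The number of such $u\in D$ is thus at most $\min\{|D|,4M^2/|D|\}\le2M$, and they contribute at most $2$. The remaining elements contribute at most $\xi|D|\ee^{-\xi|D|/4}\le4/\ee$.

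For the last statement, take $D=\{u:\{u\}\in\cG\}$. A free element lies in $D$ and has no active neighbor in $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on-tight}]
Take $\xi=1/(M+1)$. By Lemma~\ref{lem:gadget}, $\cgr\le4/|x|$.

For the OCRS we use the simulate-then-replace method of \cite{ann}. Draw a feasible set $Y$ with probability proportional to $(\xi/(1-\xi))^{|Y|}$. When $u$ arrives, remove it from $Y$. If $u$ is active and $Y\cup\{u\}$ is feasible, accept $u$ and add it to $Y$. This resamples the coordinate $u$ from its conditional law, so the law of $Y$ is preserved in any fixed order. At the end, $Y$ is the accepted set.

There are at least $M^22^{-|Y|}-1$ nonzero vectors orthogonal to $Y$. By Jensen's inequality,
\[
\E|Y|=\xi\sum_u\Pr[Y\cup\{u\}\text{ is feasible}]\ge\frac{M^22^{-\E|Y|}-1}{M+1}.
\]
If $\E|Y|\le d/2$, the right side is at least $\sqrt M-1>d/2$, a contradiction. By symmetry all elements are accepted equally often, so $\con\ge d/(2|x|)$. Hence $\con/\cgr\ge d/8=\Omega(\log n_0)$.
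\end{proof}

\section{Extension to offline schemes}\label{sec:off}

\subsection{A greedy OCRS from any CRS}

An offline scheme need not satisfy the hypothesis of Lemma~\ref{lem:online}. We replace that lemma by an extremal argument, which costs a second logarithm.

\begin{lemma}\label{lem:offline}
If $\coff\ge c>0$, there is a nearly feasible $p\le x$ with $|p|=\Omega(c|x|/\log^2(2/c))$.
\end{lemma}
\begin{proof}
Let $k=c|x|$. The quantity $Z_\cF(x)$ is the expected number of feasible subsets of $R$. All subsets of the output of a CRS are feasible, so Jensen's inequality gives $\log Z_\cF(x)\ge k$.

Let $h$ be the least positive integer with $2^h\ge3(h+1)^2/c$. Then $h=O(\log(2/c))$. Put $\lambda=h+1$, $K=k/(3\lambda^2)$ and $t_i=2^{i-h}$. Start from $\cG_{-1}=\cF$. For $i=0,\dots,h$, let $\cG_i$ be a subfamily contained in $\cG_{i-1}$ that maximizes
\[
\log Z_\cG(x)-\lambda\log Z_\cG(t_ix).
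\]

We claim that $\log Z_{\cG_i}(t_ix)\ge K$ for some $i$. Suppose not. Then $\log Z_{\cG_{i-1}}(t_ix)\le2K$ for every $i$, by \eqref{eq:Z}; for $i=0$ we use $t_0|x|\le K$. Comparing $\cG_i$ with $\cG_{i-1}$ gives $\log Z_{\cG_i}(x)\ge\log Z_{\cG_{i-1}}(x)-2\lambda K$. After $\lambda$ steps, $\log Z_{\cG_h}(x)\ge k/3\ge K$. Since $t_h=1$, this is a contradiction.

Fix such an $i$, and write $\cG=\cG_i$ and $t=t_i$. Let $p_e=tx_e$ if $\{e\}\in\cG$, and $p_e=0$ otherwise. Then $Z_\cG(p)=Z_\cG(tx)$, so $|p|\ge K\ln2$ by \eqref{eq:Z}.

It remains to show that $p$ is nearly feasible. For $\{e\}\in\cG$, consider the subfamilies
\[
\cG/e=\{Y:e\notin Y,\ Y\cup\{e\}\in\cG\},\qquad \cG\setminus e=\{Y\in\cG:e\notin Y\}.
\]
Let $\rho_e(z)=Z_{\cG/e}(z)/Z_\cG(z)>0$. Then $Z_{\cG\setminus e}(z)/Z_\cG(z)=1-z_e\rho_e(z)$. Neither subfamily has a larger objective than $\cG$, so
\[
\rho_e(x)\le\rho_e(tx)^\lambda
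\qquad\text{and}\qquad
1-x_e\rho_e(x)\le\bigl(1-tx_e\rho_e(tx)\bigr)^\lambda\le1-tx_e\rho_e(tx).
\]
Together these give $\rho_e(tx)^h\ge t\ge2^{-h}$, and so $\rho_e(tx)\ge1/2$.

Draw $J\in\cG$ with probability proportional to $p^J$. Then $\Pr[e\in J]=p_e\rho_e(tx)$ whenever $p_e>0$, so $\E|J|\ge|p|/2$. On the other hand,
\[
2^{\E|J|}\le\E 2^{|J|}=Z_\cG(2p)/Z_\cG(p)\le Z_\cG(p).
\]
Thus $\ln Z_\cF(p)\ge(\ln2)|p|/2\ge|p|/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Let $c=\coff$, and fix $w\ge0$ with $w\cdot x=1$. As before, we may assume that the set $B$ of Lemma~\ref{lem:weights} carries weight at least $1/3$. Split it into $O(\log(2r))$ classes, in each of which the weights differ by a factor at most $2$. Some class $B'$, with smallest weight $u$, has $u\,x(B')=\Omega(1/\log(2r))$.

The restriction of the instance to $B'$ has a CRS with guarantee $c$, and $c\,x(B')\le r$. Lemmas~\ref{lem:offline} and~\ref{lem:greedy} give a subfamily on $B'$ with $\val=\Omega(c\,x(B')/(\kappa\log^2(2/c)))$. Multiply by $u$ and apply \eqref{eq:minimax}.
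\end{proof}

\subsection{Three logarithms are necessary}

On the graph $\Gamma$ of Section~\ref{sec:tight}, hindsight gains almost two logarithms over a greedy scheme. Placing copies of $\Gamma$ on a tree gains almost a third. For large $d$, set
\[
\xi=\frac1{d(M+1)},\qquad
m=\Bigl\lfloor\frac{d^2}{16\log d}\Bigr\rfloor,\qquad
L=\Bigl\lfloor\frac d{\log d}\Bigr\rfloor,\qquad b=d^6.
\]

\begin{lemma}\label{lem:hindsight}
With probability at least $1/2$, the active set of $\Gamma$ contains a feasible set of size $m$.
\end{lemma}

\begin{lemma}\label{lem:disperse}
One can assign a set $\Phi(u)\subseteq\{1,\dots,b\}$ to each element $u$ of $\Gamma$ so that:
\begin{enumerate}
\item each index lies in at most $n_0/(2mL)$ of the sets $\Phi(u)$;
\item for each set $B$ of at least $b/(8L)$ indices, at most $b$ elements $u$ have $|\Phi(u)\cap B|<d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:off-tight}]
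Take a complete $b$-ary tree with $L$ levels, and put a copy of $\Gamma$ at each node. In addition, let the copy of $u$ at a node conflict with all elements in the subtree of that node's $i$th child, for every $i\in\Phi(u)$. All activation probabilities are $\xi$. Since $b^L\le2^{6d}$, we have $\log n=\Theta(d)$.

Choose a uniformly random level, and a uniformly random Lagrangian at each of its nodes. This gives a feasible set with marginals $1/(L(M+1))\ge\xi$. So $x$ is in the convex hull of the feasible sets.

\emph{An offline scheme.} Each node proposes a uniformly random feasible $m$-subset of its active elements, if there is one. By symmetry and Lemma~\ref{lem:hindsight}, each element is proposed with probability between $m/(2n_0)$ and $m/n_0$. Discard the proposal of a node if an element proposed by a proper ancestor conflicts with that node's elements. By Lemma~\ref{lem:disperse}(1), this has probability at most $1/2$, and it is independent of the node's own proposal. The remaining proposals form a feasible set. Hence $\coff\ge m/(4\xi n_0)$.

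\emph{Greedy schemes.} Give weight $b^{-j}$ to the elements at depth $j$, so that $w\cdot x=L\xi n_0$. Fix a subfamily $\cG$, and call $e$ \emph{allowed} if $\{e\}\in\cG$. For a node $v$, define
\[
f(v)=\xi\sum_{e\text{ at }v}\Pr[e\text{ is free}],\qquad g(v)=f(v)+\bar g(v),
\]
where $\bar g(v)$ is the average of $g$ over the children of $v$, and is $0$ at a leaf. Then $\val_w(\cG)=g(\text{root})$. Lemma~\ref{lem:gadget} gives $f\le4$, and so $g\le4L$. Moreover, $g(v)$ is at most the $x$-mass of the allowed elements in the subtree of $v$.

If $\bar g(v)<1$, then $g(v)\le5$. Suppose that $\bar g(v)\ge1$. Then at least $b/(8L)$ children have $g\ge1/2$. By Lemma~\ref{lem:disperse}(2), all but $b$ elements at $v$ conflict with allowed elements below $v$ of total mass at least $d/2$. For such an element to be free, none of these may be active. This has probability at most $\ee^{-d/2}$, independently of the activity at $v$. Lemma~\ref{lem:gadget} therefore gives
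\[
f(v)\le4\ee^{-d/2}+b\xi\le1/L.
\]
In both cases $g(v)\le\max\{5,\bar g(v)+1/L\}$, so $g(\text{root})\le6$. By \eqref{eq:minimax}, $\cgr\le6/(L\xi n_0)$. We conclude that $\coff/\cgr\ge mL/24=\Omega(d^3/\log^2d)$.
\end{proof}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:almighty}}

Fix the coins of the algorithm. For $e\notin Y$, say that $e$ is \emph{safe after} $Y$ if the algorithm accepts $e$ whenever the input begins with any sequence of active elements of $Y$, followed by an active $e$. An element that is safe after $Y$ is safe after every subset of $Y$.

Let $\cG$ consist of the sets that can be ordered so that each element is safe after its predecessors. This family is downward-closed. The algorithm accepts all of such a set when it arrives first, in that order, so $\cG\subseteq\cF$.

Suppose that the algorithm accepts $e\in R$ in every order. Then $e$ is safe after $R\setminus\{e\}$, and hence free for $\cG$. Consider the almighty adversary that chooses an order in which $e$ is rejected whenever one exists. The guarantee against this adversary implies $\Pr[e\in R\text{ and }e\text{ is free}]\ge cx_e$. The two events are independent, so $e$ is free with probability at least $c$. \qed

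\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

A \emph{cover} is a family $\cC$ of nonempty sets such that every circuit contains a member of $\cC$. A cover of small weight gives a good subfamily.

\begin{claim}\label{clm:cover}
For every cover $\cC$ and every $0\le q\le x$, some subfamily has $\val\ge|q|-\sum_{T\in\cC}|T|q^T$.
\end{claim}
\begin{proof}
Mark each $e$ independently with probability $q_e/x_e$. Let $\cG$ consist of the sets of marked elements that contain no member of $\cC$. These sets are feasible. A marked element $e$ is free unless, for some $T\in\cC$ containing $e$, all of $T\setminus\{e\}$ is marked and active. Thus $x_e\Pr[e\text{ is free}]\ge q_e-\sum_{T\in\cC:\,e\in T}q^T$. Sum over $e$.
\end{proof}

By halving $p$, we may assume $K\le|p|<2K$. It therefore suffices to treat $K=|p|$. If $K<20$, apply Lemma~\ref{lem:single} with $B=\cN$ and $t=\min\{1,1/(2|x|)\}$. It gives value at least $\min\{|x|,1/2\}/2=\Omega(K)$. Assume from now on that $K\ge20$.

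Let $s_1=s$. While $s_j\ge2$, put
\[
m_j=\Bigl\lceil\frac{s_j}{2\log K}\Bigr\rceil,\qquad s_{j+1}=s_j-m_j.
\]
Then $s_j>s_{j+1}\ge\lfloor s_j/2\rfloor\ge s_j/3$. The sequence ends with $s_{\ell+1}=1$, where
\[
\ell=O(\min\{s,\ \log K\log s\}).
\]
Set $\alpha=1/2400$, $\theta=1/(800\ell)$ and $q=2^{-18}\alpha\theta p$. We will construct a random cover for which the bound of Claim~\ref{clm:cover} is $\Omega(|q|)=\Omega(K/\ell)$ in expectation.

\paragraph{The procedure.}
Draw a hidden set $J\in\cF$ with $\Pr[J=Y]=p^Y/Z_\cF(p)$. Downward closure gives $\Pr[e\in J]\le p_e$, so $\E|J|\le K$. Independently, draw $U_1,\dots,U_\ell\subseteq\cN$, each containing every element independently with probability $\theta$.

We gradually reveal information about $J$. The \emph{transcript} $\tau$ is the list of answers received so far; it does not include the sets $U_j$. We also maintain the set $A\subseteq J$ of revealed elements, initially empty. Stage $j=1,\dots,\ell$ has two parts.
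\begin{enumerate}
\item Reveal $W_j=J\cap U_j$ and add it to $A$.
\item While some nonempty $T\subseteq\cN\setminus A$ satisfies $0<\Pr[T\subseteq J\mid\tau]<(\alpha p)^T$, take the first such $T$ in a fixed order and ask whether $T\subseteq J$. If so, add $T$ to $A$.
\end{enumerate}
No set is asked about twice, so the procedure terminates. Call $T$ \emph{impossible} if $\Pr[T\subseteq J\mid\tau]=0$. At the end of a stage, every $T\subseteq\cN\setminus A$ is either impossible or satisfies
\begin{equation}\label{eq:dense}
\Pr[T\subseteq J\mid\tau]\ge(\alpha p)^T.
\end{equation}

\paragraph{The cover.}
Let $\cH_j$ be the family of sets of size at most $s_j$ that are impossible after $j-1$ stages. Then $\cH_1$ contains all circuits, and $\cH_{\ell+1}$ consists of singletons. Let $C=\{e:\{e\}\notin\cH_{\ell+1}\}$, so that $J\subseteq C$.

For a set $W$, let $\cM_j(W)$ be the family of inclusion-minimal sets $T$ such that $W\cup T$ contains a member of $\cH_j$. Each has size at most $s_j$ and is disjoint from $W$. Define
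\[
\cC_j=\{T\in\cM_j(W_j):T\text{ contains no member of }\cH_{j+1}\}.
\]
Since $W_j$ is known to lie in $J$, the members of $\cM_j(W_j)$ are impossible after stage $j$. In particular they are nonempty. Every member of $\cH_j$ contains a member of $\cC_j$ or of $\cH_{j+1}$. Thus $\cC_1\cup\dots\cup\cC_\ell\cup\cH_{\ell+1}$ is a cover.

\begin{claim}\label{clm:fragments}
$\E\sum_{j=1}^{\ell}\sum_{T\in\cC_j}|T|q^T\le|q|/100$.
\end{claim}
\begin{proof}
Fix $j$, and write $a=s_{j+1}$. Let $A$ and $\tau$ be the revealed set and the transcript after stage $j$. If $T\in\cC_j$, then $T\setminus A$ is impossible too, so $|T\setminus A|>a$. Choose $T'\subseteq T\setminus A$ of size $a$, and put $Q=T\setminus T'$. Then $1\le|Q|\le m_j$. The set $T'$ is not impossible, so \eqref{eq:dense} gives
\[
q^{T'}\le(2^{-18}\theta)^a\Pr[T'\subseteq J\mid\tau].
\]
Let $N_Q$ be the number of sets $T'\subseteq J\setminus Q$ of size $a$ with $T'\cup Q\in\cM_j(W_j)$. The family $\cM_j(W_j)$ is determined by $\tau$. Taking expectations therefore gives
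\begin{equation}\label{eq:count}
\E\sum_{T\in\cC_j}q^T\le(2^{-18}\theta)^a\sum_{1\le|Q|\le m_j}q^Q\,\E N_Q.
\end{equation}

We bound $\E N_Q$ by the counting argument of \cite{pp}. Condition on $J$ and on the first $j-1$ stages. Then $\cH_j$ is fixed, and $W_j$ is a $\theta$-random subset of $J$. Map each pair $(W,T')$ counted by $N_Q$ to $V=W\cup T'\subseteq J$. We have $\Pr[W_j=W]\le\theta^{-a}\Pr[W_j=V]$.

Fix $V$ in the image, and fix one $S\in\cH_j$ contained in $V\cup Q$. For every preimage $(W,T')$ we have $S\setminus W\subseteq T'\cup Q$. Minimality of $T'\cup Q$ forces equality, so $T'\subseteq S$. Since $W=V\setminus T'$, there are at most $2^{s_j}$ preimages. Hence $\E N_Q\le2^{s_j}\theta^{-a}$.

Finally, $|q|\le K$ and $m_j-1\le s_j/(2\log K)$, so
\[
\sum_{1\le|Q|\le m_j}q^Q\le\sum_{i=1}^{m_j}\frac{|q|^i}{i!}\le2|q|K^{m_j-1}\le2|q|\,2^{s_j/2}.
\]
As $a\ge s_j/3$, the right side of \eqref{eq:count} is at most $2|q|\,2^{-9s_j/2}$. The $s_j$ are distinct, and $\sum_{i\ge2}2i\,2^{-9i/2}<1/100$.
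\end{proof}

It remains to show that the singletons of the cover leave enough mass. The reason is that few elements are revealed.

\begin{claim}\label{clm:reveal}
At the end of the procedure, $\E|A|\le K/400$.
\end{claim}
\begin{proof}
The sets $W_j$ contribute at most $\ell\theta K=K/800$ in expectation. Let $A'$ be the union of the sets that were asked about and received the answer yes. These sets are pairwise disjoint.

Fix a set $B$. Consider the process that equals $\prod_T(\alpha p)^{-T}$, with the product over the sets answered yes so far, as long as all answers have followed the rule ``yes if and only if $T\subseteq B$''. After any other answer it equals $0$. It starts at $1$.

A question about $T\subseteq B$ multiplies this process by $\mathbf 1[T\subseteq J]/(\alpha p)^T$, which has conditional mean less than $1$. No other step increases it, so it is a nonnegative supermartingale. If $A'=B$, all answers follow the rule and the final value is $(\alpha p)^{-B}$. Thus $\Pr[A'=B]\le(\alpha p)^B$.

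It follows that $\E2^{|A'|}\le\prod_e(1+2\alpha p_e)\le\ee^{2\alpha K}$. By Jensen's inequality, $\E|A'|\le3\alpha K=K/800$.
\end{proof}

\begin{claim}\label{clm:container}
$\E\,q(C)\ge|q|/12$.
\end{claim}
\begin{proof}
Fix $U_1,\dots,U_\ell$. The final set $A$ determines every answer. Indeed, $W_j=A\cap U_j$, and a question about $T$ is answered yes exactly when $T\subseteq A$. Hence $C$ is a function $C(A)$ of $A$.

Since $A\subseteq J\subseteq C(A)$, a particular value of $A$ occurs with probability at most
\[
\frac{p^A\,\ee^{p(C(A))}}{Z_\cF(p)}\le p^A\,\ee^{p(C(A))-K/3}.
\]
This is where near feasibility is used. Also
\[
\sum_{|A|\le K/100}p^A\le100^{K/100}\prod_e(1+p_e/100)\le(100\ee)^{K/100}.
\]
Therefore
\[
\Pr\bigl[|A|\le K/100\text{ and }p(C)\le K/6\bigr]\le(100\ee)^{K/100}\ee^{-K/6}\le\ee^{-K/10}\le\tfrac14.
\]
This holds for every choice of the $U_j$, and hence unconditionally. By Claim~\ref{clm:reveal} and Markov's inequality, $\Pr[|A|>K/100]\le1/4$. So $p(C)>K/6$ with probability at least $1/2$. The claim follows because $q$ is proportional to $p$.
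\end{proof}

Apply Claim~\ref{clm:cover} to our cover. Its singletons have total weight $|q|-q(C)$. By Claims~\ref{clm:fragments} and~\ref{clm:container}, some subfamily has value at least $|q|/12-|q|/100=\Omega(K/\ell)$. \qed

\subsection{Proof of Lemma~\ref{lem:hindsight}}

We use the theorem of Frankston, Kahn, Narayanan and Park \cite{fknp}, in the following form. There is an absolute constant $K_0$ with this property. Let $S$ be a random set of size $m\ge2$ such that $\Pr[T\subseteq S]\le\sigma^{|T|}$ for all $T$. If $R$ contains each element independently with probability at least $K_0\sigma\log m$, then with probability at least $1/2$ it contains a set in the support of $S$.

Choose a uniformly random Lagrangian $\Lambda$, and draw $m$ independent uniform vectors from it. Call the draw \emph{good} if the vectors are distinct and, for each integer $0\le j\le d/2$, no $2j+1$ of them have rank at most $j$. In particular, a good draw has no zero vector. If $2j+1$ vectors have rank at most $j$, then $j+1$ of them lie in the span of the other $j$. The draw therefore fails to be good with probability at most
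\[
\frac{m^2}M+\sum_{j\ge0}\bigl(m^22^{-d/2}\bigr)^{j+1}\le\frac12.
\]
Let $S$ be the set drawn, conditioned on the draw being good. It is feasible and has size $m$.

Let $T$ have size $t\ge1$ and rank $j$, with $\Pr[T\subseteq S]>0$. Then $j\ge\min\{t,d\}/2\ge td/(2m)$, because $t,d\le m$. By Witt's theorem, the maps preserving the form act transitively on linearly independent, pairwise orthogonal $j$-tuples. Counting these tuples in $\Lambda$ and in the whole space gives
\[
\Pr[T\subseteq\Lambda]=\prod_{i=0}^{j-1}\frac{2^d-2^i}{2^{2d-i}-2^i}=\prod_{i=0}^{j-1}\frac1{2^{d-i}+1}\le2^{-dj/2}\le2^{-td^2/(4m)}\le d^{-4t}.
\]
Hence $\Pr[T\subseteq S]\le2d^{-4t}(m/M)^t\le\sigma^t$, where $\sigma=1/(d^2M)$. For large $d$ we have $K_0\sigma\log m\le\xi$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:disperse}}

Put each index in each $\Phi(u)$ independently with probability $1/(4mL)$. The expected number of sets containing a given index is $n_0/(4mL)$, which is exponential in $d$. A Chernoff bound and a union bound give the first property with probability $1-o(1)$.

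If $|B|\ge b/(8L)$, then $\E|\Phi(u)\cap B|\ge b/(32mL^2)\ge d^2/32\ge2d$. By a Chernoff bound, $|\Phi(u)\cap B|<d$ has probability at most $\ee^{-d^2/256}$, independently for different $u$. The second property thus fails with probability at most $2^bn_0^b\,\ee^{-bd^2/256}=o(1)$. \qed

\end{document}
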